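# Online Optimization of LTI Systems Under Permanent Multiplicative Attacks: The Critical Switching Rate for Deterministic Sampled-Data Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stable linear plant with $m$ inputs that must track the unique minimizer of a smooth Polyak–Łojasiewicz cost, when each gradient sample reaches the controller multiplied by an unknown bounded matrix. The attack may be active at all times. We limit only the average number $\kappa_1$ of matrix changes per sample and the fraction $\kappa_2$ of samples whose matrix is nearly singular. For deterministic controllers, the line $\kappa_2+m\kappa_1=1$ separates polynomial from exponential convergence times. With any fixed margin below the line, and a sampling period of order $\log m$ plant time constants, we construct a controller that achieves exponential input-to-state stability. Its time constant is polynomial in $m$ and in the attacker's burst allowances. With any fixed margin above the line, and sufficiently large gain range and burst allowances, every controller needs $e^{\Omega(m)}$ samples, even for a known quadratic cost. If no matrix is nearly singular and $m\kappa_1$ is below a constant, a simpler controller converges at a rate independent of $m$ after an initial delay.

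## 1. Introduction

This paper concerns the regulation of a Linear Time Invariant (LTI) plant to the solution of a steady-state optimization problem when an attacker distorts the gradient feedback. Gradient-based controllers optimize a plant without measuring the disturbances acting on it [2, 3], but they rely on the integrity of the gradient signal. An attacker who reverses, rescales, or mixes its components can turn descent into ascent.

Galarza-Jimenez, Bianchin, Poveda, and Dall'Anese [1] modeled such attacks by a switching matrix that multiplies the gradient. They showed that a gradient flow remains exponentially stable if the attack is sufficiently rare. Their condition requires the attack to be active for a fraction of time below $\mu/(\mu+\bar M\ell)$, where $\mu$ and $\ell$ are the Polyak–Łojasiewicz (PL) and smoothness constants of the cost and $\bar M$ bounds the attack gain. A gradient flow needs some restriction on the activation time, since a permanent sign reversal makes it diverge.

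We ask which restrictions remain necessary when the integrator is replaced by an arbitrary sampled-data controller. It turns out that no sample needs to arrive intact. An invertible matrix hides the direction of every gradient, but it preserves the linear relations among gradients. In dimension $m$, such relations are guaranteed to appear once the matrix stays constant for more than $m$ samples. We show that this information suffices, even if the cost is nonconvex and the switching times are unknown.

**Related Works.** Average dwell time was introduced in [4], and constraints on the frequency and duration of denial-of-service (DoS) attacks in [5]. Feng and Tesi [6] found the best possible such condition for linear stabilization under DoS. Our condition has the same form, with each switch costing $m$ samples, and the count in Lemma 2 follows theirs. Their controller uses uncorrupted packets, which need not exist here. Optimization methods for corrupted gradients, such as [7, 8], likewise limit the probability or the total amount of corruption.

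Unknown control directions are a classical subject in adaptive control. They have been treated by Nussbaum gains [9], by searching through unmixing sets [10], and by extremum seeking [11]. Rotulo, De Persis, and Tesi [12] stabilize unknown switched linear systems from state measurements under sufficiently slow switching. In our problem, the unknown matrix multiplies the only measured signal, and that signal is a nonlinear function of the input. To our knowledge, the critical switching rate for this problem has not been determined before.

Several ingredients of the proofs come from other areas. The fact that an unknown block-constant matrix preserves subspace information underlies noncoherent communication [13]. We also use the perceptron potential [14], the idea of keeping a short list of explanations when most data are false [15, 16], a determinant potential familiar from linear bandits [17], and a resisting oracle [18].

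**Contributions.** We prove three results for deterministic controllers that observe only the attacked gradient samples.

1. If $\kappa_2+m\kappa_1\le1-\eta$, then exponential input-to-state stability (E-ISS) with respect to the derivative of the disturbance is achievable for smooth PL costs with a unique minimizer. For fixed margin, conditioning, and burst allowances, the time constant is $O(m^3)$ samples. The required time-scale separation is logarithmic in $m$.
2. If no attack matrix is nearly singular and $m\kappa_1$ is below a constant, then the asymptotic rate and the time-scale separation can be made independent of $m$.
3. If $\kappa_2+m\kappa_1\ge1+\eta$, and the gain range and burst allowances exceed explicit bounds, then every controller can be delayed for $e^{\eta m/32}$ samples.

**Organization.** Section 2 collects notation and two known facts, and Section 3 describes the model. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

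## 2. Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle U,U'\rangle=\operatorname{tr}(U^\top U')$. The closed unit ball is $\mathbb B$, and $[s]_+=\max\{s,0\}$. The essential supremum of $\|\dot w\|$ on $[0,t]$ is $\|\dot w\|_t$. For a finite set $P$, the columns of a matrix in $\mathbb R^{m\times P}$ are indexed by $P$.

Suppose that $f$ has an $\ell$-Lipschitz gradient and a unique minimizer $u^*$, and satisfies the PL inequality $\frac12\|\nabla f(u)\|^2\ge\mu(f(u)-f(u^*))$. Then [19]

$$
f(u)-f(u^*)\ge\tfrac\mu2\|u-u^*\|^2,\qquad \mu\|u-u^*\|\le\|\nabla f(u)\|\le\ell\|u-u^*\|. \tag{1}
$$

If $w$ is uniform on the unit sphere of $\mathbb R^m$ and $V$ is a subspace of codimension $d\ge1$, then [20, Lemma 2.2]

$$
\Pr\Big[\min_{v\in V}\|w-v\|^2\le\frac d{4m}\Big]\le\exp\Big(\frac d2\Big(\frac34-\ln4\Big)\Big)<e^{-d/4}. \tag{2}
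$$

## 3. Problem Formulation

### 3.1. Nominal Model of the Plant and the Controller

The nominal plant is $\dot x=Ax+Bu+Ew$, $y=Cx$, where $A$ is Hurwitz and $u\in\mathbb R^m$. The unknown disturbance $w$ is locally Lipschitz and takes values in a set $\mathcal W$. With $\bar x(u,w):=-A^{-1}(Bu+Ew)$, we consider the slightly more general dynamics

$$
\dot x=A_{\sigma(t)}\big(x-\bar x(u,w)\big),\qquad y=Cx. \tag{3}
$$

**Assumption 1.** The transition matrix of $A_{\sigma(\cdot)}$ satisfies $\|\Phi(t,s)\|\le c_0e^{-\omega(t-s)}$ for all $t\ge s\ge0$, where $c_0\ge1$ and $\omega>0$.

The nominal plant corresponds to $A_\sigma\equiv A$. Model (3) and Assumption 1 also cover the equilibrium-preserving attacks on an inner stabilizing loop admitted in [1, Proposition 3]. Such attacks may therefore act at the same time as those studied below.

Let $G:=-CA^{-1}B$ and $H:=-CA^{-1}E$. The goal is to track the minimizer of

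$$
f(u,w):=f_u(u)+f_y(Gu+Hw).
$$

**Assumption 2.** The gradients $\nabla f_u$ and $\nabla f_y$ are Lipschitz, with constants $\ell_u$ and $\ell_y$. For each $w\in\mathcal W$, the function $f(\cdot,w)$ has a unique minimizer $u_w^*$ and satisfies the PL inequality with constant $\mu>0$.

Set $\ell:=\ell_u+\ell_y\|G\|^2$ and $\Lambda:=\ell/\mu$. We enlarge $c_0$ so that it also bounds $\|A^{-1}B\|$, $\|A^{-1}E\|$, and $\ell_y\|G\|\|C\|/\mu$. Applying (1) to $f(\cdot,w)$ at $u^*_{w'}$ gives

$$
\|u_w^*-u_{w'}^*\|\le c_0^2\|w-w'\|. \tag{4}
$$

Let $t_k=kh$, and hold $u(t)=u_k$ on $[t_k,t_{k+1})$. At the end of this interval, the plant side transmits the usual gradient signal

$$
\varphi_k:=\nabla f_u(u_k)+G^\top\nabla f_y\big(y(t_{k+1})\big).
$$

### 3.2. Attack Model

The controller receives

$$
z_k=M_k\varphi_k,
$$

where the attacker chooses $M_k\in\mathbb R^{m\times m}$. A *controller* is any deterministic rule that computes $u_{k+1}$ from $(u_0,z_0,\dots,z_k)$. It observes neither the cost values, nor the matrices, nor their switching times. The rule $u_{k+1}=u_k-\varepsilon z_k$ is the sampled version of the attacked gradient flow in [1].

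### 3.3. Admissible Permanent Attacks

Fix $0<\underline M\le\bar M$. An index $k$ is a *switch* if $M_k\ne M_{k-1}$. It is *blocked* if the smallest singular value of $M_k$ is below $\underline M$.

**Definition 1.** Let $\kappa_1,N_0,T_0\ge0$ and $\kappa_2\in[0,1]$. An attack is *admissible* if $\|M_k\|\le\bar M$ for all $k$ and, for every $n$, any $n$ consecutive indices contain

- at most $\kappa_1n+N_0$ switches, and
- at most $\kappa_2n+T_0$ blocked indices.

We call $N_0,T_0$ the *burst allowances* and $\chi:=\bar M/\underline M$ the *gain range*. Since the controller can divide its data by $\underline M$, we take $\underline M=1$ and $\bar M=\chi$ from now on.

**Remark 1.** In [1], the duration constraint applies to every attack mode. Here it applies only to nearly singular modes, such as DoS. Sign reversals, permutations of channels, and arbitrary rotations may be active forever, and the set of modes may be infinite.

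### 3.4. Control Objectives

Define the tracking error

$$
\mathcal E(t):=\big\|x(t)-\bar x(u^*_{w(t)},w(t))\big\|+\big\|u(t)-u^*_{w(t)}\big\|.
$$

**Problem 1.** For which $(\kappa_1,\kappa_2)$ is there a controller that makes $\mathcal E$ E-ISS with respect to $\dot w$, under every admissible attack, with a time constant polynomial in $m$?

## 4. Main Results

### 4.1. Attacks Below the Critical Rate

We first neglect the plant dynamics. Call $F:\mathbb R^m\to\mathbb R$ a *normalized cost* if $g:=\nabla F$ is $1$-Lipschitz and there is $v^*\in\mathbb B$ such that $F(v)-F(v^*)\ge\|v-v^*\|^2/(2\Lambda)$ for all $v$. For $\eta\in(0,1)$, set

$$
R:=1+\sqrt{3\Lambda},\qquad n_0:=\Big\lceil\frac4\eta\big(T_0+2m(N_0+1)\big)\Big\rceil .
$$

**Proposition 1.** *Let $\eta,\epsilon\in(0,1)$, and suppose that*

$$
\kappa_2+m\kappa_1\le1-\eta. \tag{5}
$$

*There are constants $c\ge1$ and $\tau\in(0,1)$, depending only on $(\eta,\epsilon,\Lambda,\chi)$, and a deterministic procedure with the following properties.*

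*(a) Whatever replies it receives, it makes at most $cm^2n_0$ queries $v_k\in R\mathbb B$ and returns a point $\hat v\in R\mathbb B$.*

*(b) If the replies are $M_k(g(v_k)+e_k)$ for a normalized cost, an admissible attack, and errors $\|e_k\|\le\tau/(3\sqrt m)$, then $\|g(\hat v)\|\le\epsilon$.*

To control the plant, we work in *cycles* of $n$ samples. Cycle $i$ starts from a base point $p_i$, with $p_0=u_0$.

1. Hold $u=p_i$ for $n_0$ samples, and set $\rho_i:=(2/\mu)\max\|z_k\|$ over these samples.
2. Run the procedure. Apply each query $v$ as the input $p_i+\rho_iv$, and use $z_k/(\ell\rho_i)$ as the reply. Hold $p_i$ during any unused samples.
3. Set $p_{i+1}:=p_i+\rho_i\hat v$.

If $\rho_i=0$, hold $p_i$ throughout the cycle and set $p_{i+1}=p_i$. The design uses only $m$, $\mu$, $\ell$, and the parameters of Definition 1.

**Theorem 1.** *Suppose that Assumptions 1–2 and condition (5) hold. There are a constant $c$ depending only on $(\eta,\Lambda,\chi,c_0)$, a cycle length*

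$$
n\le c\,m^2\big(m(N_0+1)+T_0\big),
$$

*and a controller with the following property. If $\omega h\ge\ln(c\sqrt m)$, then for every admissible attack and every initial condition,*

$$
\mathcal E(t)\le c\,2^{-t/(nh)}\,\mathcal E(0)+c\sqrt m\,nh\,\|\dot w\|_t\qquad\text{for all }t\ge0. \tag{6}
$$

**Remark 2.** Condition (5) involves neither the conditioning of the cost nor the gain range. The overshoot and the required sampling period do not depend on $N_0$ or $T_0$. However, our bound on $c$ grows doubly exponentially in $1/\eta$, so Theorem 1 identifies what is achievable and is not a tuning rule. It complements [1], where rare attacks are tolerated at switching rates that do not depend on $m$.

For slower attacks, a much simpler controller removes the dimension from the rate.

**Theorem 2.** *Suppose that Assumptions 1–2 hold and that $\kappa_2=T_0=0$. There are a constant $c$ depending only on $(\Lambda,\chi,c_0)$ and a controller with the following property. If $m\kappa_1\le1/c$ and $\omega h\ge\ln c$, then for every admissible attack, every initial condition, and all $t\ge0$,*

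$$
\mathcal E(t)\le c\,2^{-[t/(ch)-m(N_0+1)]_+}\,\mathcal E(0)+c\,m(N_0+1)h\,\|\dot w\|_t .
$$

### 4.2. Attacks Above the Critical Rate

The converse uses the system

$$
\dot x=-x+u-w,\qquad y=x\in\mathbb R^m,\qquad f_u=0,\qquad f_y(y)=\tfrac12\|y\|^2. \tag{7}
$$

Here $\Lambda=c_0=\omega=1$, and the optimal steady state is $(x,u)=(0,w)$.

**Theorem 3.** *Let $\eta\in(0,1)$ and $m\ge16/\eta$, and suppose that*

$$
\kappa_2+m\kappa_1\ge1+\eta,\qquad \chi\ge\frac{12}{\sqrt\eta},\qquad N_0\ge\frac{10}\eta,\qquad T_0\ge\frac{18\kappa_2m}{\eta^2}.
$$

*For every $h>0$ and every controller, there are a constant disturbance with $\|w\|=1$ and an admissible attack with finitely many modes such that the solution of (7) from $x(0)=-w$, $u_0=0$ satisfies $\mathcal E(0)=2$ and*

$$
\mathcal E(t_k)\ge\sqrt\eta/6\qquad\text{for all }0\le k\le e^{\eta m/32}.
$$

**Remark 3.** Fix $\eta$, and take $\chi=12/\sqrt\eta$, $N_0=10/\eta$, and $T_0=18m/\eta^2$. Theorems 1 and 3 then give convergence times of $O(m^3)$ and $e^{\Omega(m)}$ samples on the two sides of the line $\kappa_2+m\kappa_1=1$. In this sense, the critical average dwell time of an attack that never blocks is asymptotically $m$ samples. For a small fixed gain range, we do not claim that the line is sharp.

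## 5. Analysis

The proof of Theorem 1 has four steps.

1. We show how to learn the inverse of a fixed attack matrix.
2. We show how to recover linear relations among gradients, up to a short list of alternatives, when the switching times are unknown.
3. We use these relations to imitate a fixed attack matrix.
4. We account for the plant transients and the disturbance.

Theorem 2 uses only the first and last steps. All arbitrary choices below are made by fixed rules, so the procedures are deterministic.

### 5.1. Analysis of a Fixed Attack Matrix

A normalized cost satisfies $F(0)-F(v^*)\le1/2$. By the choice of $R$,

$$
F\ge F(0)-\tfrac12,\qquad F(v)\ge F(0)+1\ \text{ if }\|v\|\ge R,\qquad\|g\|\le2R\ \text{ on }R\mathbb B. \tag{8}
$$

Given $\underline a\in(0,1/2]$ and $S\ge1$, define

$$
\gamma:=\frac{\underline a}{16RS},\qquad J:=\lceil\gamma^{-2}\rceil. \tag{9}
$$

A *round* starts from an estimate $U\in\mathbb R^{m\times m}$ of the inverse attack. It queries points $v_0=0,v_1,\dots,v_{i-1}$, receives replies $a_j\in\mathbb R^m$, and selects unit vectors $q_j$ by one of two rules.

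- **(R1)** If some unit vector $q$ satisfies $\|U^\top q\|\le1/(4RS)$, take $i=J$, $q_j=q$, and $v_j=jRq/J$.
- **(R2)** Otherwise, take $q_j=-Ua_j/\|Ua_j\|$, or any unit vector if $a_j=0$, and set $v_{j+1}=v_j+\gamma q_j$. Stop at the first index $i$ with $i=J$ or $\|v_i\|\ge R$.

The round returns

$$
U^+:=U+\frac\gamma{S^2}\,\Xi,\qquad \Xi:=\frac1i\sum_{j<i}q_ja_j^\top .
$$

It makes at most $J$ queries, all in $R\mathbb B$. Rule (R2) attempts descent, while (R1) prevents a singular estimate from halting progress.

**Lemma 1.** *Let $F$ be a normalized cost. Suppose that, for some matrix $U_*$, all replies of a round satisfy $\underline a\le\|a_j\|\le S$ and $\|g(v_j)-U_*a_j\|\le\gamma$. Then*

$$
\|U^+-U_*\|_F^2\le\|U-U_*\|_F^2-\gamma^2/S^2.
$$

*Proof.* Put $s:=\frac1i\sum_{j<i}q_j^\top g(v_j)$, so that $\langle U_*,\Xi\rangle\ge s-\gamma$.

Under (R1), smoothness and (8) give

$$
1\le F(Rq)-F(0)\le Rs+\frac{R^2}{2J}.
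$$

Since $J\ge R^2$, we have $s\ge1/(2R)$. Also $\langle U,\Xi\rangle\le1/(4R)$. Hence $\langle U_*-U,\Xi\rangle\ge1/(4R)-\gamma\ge\gamma$.

Under (R2), either stopping condition and (8) give the first inequality in

$$
-\tfrac12i\gamma^2\le F(v_i)-F(0)\le i\gamma s+\tfrac12i\gamma^2 .
$$

Thus $s\ge-\gamma$. The smallest singular value of $U$ exceeds $1/(4RS)$, so $\|Ua_j\|\ge4\gamma$ and $\langle U,\Xi\rangle\le-4\gamma$. Again $\langle U_*-U,\Xi\rangle\ge\gamma$.

Expanding $\|U^+-U_*\|_F^2$ and using $\|\Xi\|_F\le S$ proves the claim. ∎

### 5.2. Analysis of Unknown Switching Times

In this subsection and the next, (5) holds. Replies are called *valid* if they satisfy the hypotheses of Proposition 1(b). Set

$$
\beta:=\eta/4,\qquad L:=\lfloor1/\beta\rfloor,\qquad d_0:=\ln(2\chi),\qquad K:=\exp(2\cdot3^Ld_0).
$$

These constants do not depend on $\tau$, which will be chosen in Section 5.3.

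For a finite set $P\subset R\mathbb B$, let $\Gamma_P\in\mathbb R^{m\times P}$ have columns $g(v)$, $v\in P$. For $Z,Z'\in\mathbb R^{m\times P}$, define

$$
\|\lambda\|_Z:=\big(\|Z\lambda\|^2+\tau^2\|\lambda\|^2\big)^{1/2},\qquad
\operatorname{dist}(Z,Z'):=\max_{\lambda\ne0}\Big|\ln\frac{\|\lambda\|_Z}{\|\lambda\|_{Z'}}\Big|.
$$

This is a pseudometric, namely half the Thompson distance between the regularized Gram matrices. It does not increase when the same columns are deleted from both matrices.

A *scan* of $P$ queries its points cyclically for $n_0+|P|-1$ samples. Every $|P|$ consecutive replies form a matrix in $\mathbb R^{m\times P}$, called a *window*. A scan thus yields $n_0$ windows. A window is *clean* if $M_k$ is constant and unblocked on it. We scan only sets with

$$
1\le|P|\le(1+\eta/2)m, \tag{10}
$$

so a scan takes at most $2n_0$ samples.

**Lemma 2.** *Under an admissible attack, at least $\beta n_0$ windows of each scan are clean. If the replies are valid, each clean window $Z$ satisfies $\operatorname{dist}(Z,\Gamma_P)\le d_0$.*

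*Proof.* A window that is not clean either starts at a blocked index or contains a switch after its first index. By (5) and (10), $\kappa_2+|P|\kappa_1\le1-\eta/2$. The number of such windows is therefore at most

$$
\kappa_2n_0+T_0+|P|\big(\kappa_1(n_0+|P|)+N_0\big)\le(1-\tfrac\eta2)n_0+T_0+2m(N_0+1)\le(1-\beta)n_0 .
$$

A clean window equals $M(\Gamma_P+\Theta)$, where the singular values of $M$ lie in $[1,\chi]$ and $\|\Theta\|\le\tau\sqrt{|P|}/(3\sqrt m)\le\tau/2$. Adding $\Theta$ changes $\|\lambda\|_{\Gamma_P}$ by a factor in $[1/2,3/2]$. Multiplying by $M$ changes the result by a factor in $[1,\chi]$. ∎

Clean windows may be a minority, so a scan need not determine a single answer.

**Lemma 3.** *From any scan one can compute a radius $r\le\ln K$ and at most $L$ windows, called centers, with pairwise distances greater than $2r$. If the replies are valid, exactly one center lies within $r-d_0$ of $\Gamma_P$.*

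*Proof.* Consider the windows that have at least $\beta n_0$ windows within distance $2d_0$. Among them, choose a maximal family with pairwise distances greater than $4d_0$. Their $2d_0$-neighborhoods are disjoint, so the family has at most $L$ members.

For valid replies, every clean window is eligible by Lemma 2. By maximality, some member of the family is then within $5d_0$ of $\Gamma_P$.

Start with $r=6d_0$. While two members are within $2r$ of each other, delete one and triple $r$. For valid replies, this preserves the existence of a member within $r-d_0$ of $\Gamma_P$. There are at most $L-1$ deletions, so $r\le6\cdot3^{L-1}d_0=\ln K$. Uniqueness follows from the separation. ∎

We call this center *correct*. Following every center through a long adaptive computation would create exponentially many alternatives. The next lemma avoids this by making the alternatives compete for the same windows.

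A *program with base $Q_0$, width $b$, and depth $n_d$* is a deterministic procedure that, at most $n_d$ times, names a nonempty set $P\subset R\mathbb B$ with $|P\setminus Q_0|\le b$ and receives a matrix in $\mathbb R^{m\times P}$. A run is *accurate* if each received matrix is within $\ln K$ of the corresponding $\Gamma_P$.

**Lemma 4.** *Suppose that $|Q_0|+L^2b\le(1+\eta/2)m$. With at most $(L+1)n_d$ scans, one can produce at most $L$ complete runs of the program. If the replies are valid, one of these runs is accurate.*

*Proof.* We maintain a tree whose leaves, at most $L$ in number, are partial runs. Initially it contains only the empty run. Repeat the following two operations $n_d$ times, always erasing branches that contain no surviving run.

*Extension.* At each unfinished leaf, scan the set named by the program. Store this set and the radius from Lemma 3 at the node, and give the node one child for each center. Discard the run if there is no center. There are now at most $L^2$ leaves.

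*Pruning.* Skip this operation if there is at most one leaf. Call a node with at least two children a *fork*. There are fewer than $L^2$ forks, so the union of their sets satisfies (10). Scan this union.

A window *votes* for a leaf if, at every fork on the path to that leaf, its restriction to the fork's set lies within the fork's radius of the center chosen by the path. Any two leaves separate at a fork, where their centers are more than twice the radius apart. Hence each window votes for at most one leaf. Keep the leaves that receive at least $\beta n_0$ votes. At most $L$ remain.

Now suppose that the replies are valid, and consider the path that always chooses the correct center. It survives each extension by Lemma 3. In a pruning scan, the restriction of a clean window to a fork's set $P$ is within $d_0$ of $\Gamma_P$. It is therefore within the fork's radius of the correct center. So every clean window votes for this path, which survives by Lemma 2. The resulting run is accurate. ∎

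### 5.3. Proof of Proposition 1

Set

$$
\epsilon_1:=\frac\epsilon{3\chi},\qquad \underline a:=\frac{\epsilon_1}{2K},\qquad S:=3KR,\qquad\theta:=\frac\gamma{2K^2},
$$

with $\gamma$ as in (9). Choose $\tau\in(0,\theta/K)$ small enough that

$$
\Big(\frac\theta{K\tau}\Big)^{1+\eta/8}\ge\frac{3R}\tau. \tag{11}
$$

All these constants are independent of $m$.

We will express new gradients in terms of the gradients on a nonempty set $Q$ of *anchors*. An *attempt* with anchors $Q$ first names $Q$ and receives a matrix $Y$. It then performs $\lfloor mK^2S^2/\gamma^2\rfloor+1$ successive rounds, starting from $U=0$. Each query $v$ of these rounds is handled as follows.

- If $v\in Q$, let $\lambda\in\mathbb R^Q$ be the corresponding coordinate vector, and reply $Y\lambda$.
- If $v\notin Q$, name $Q\cup\{v\}$ and receive $Z$. Let $\lambda\in\mathbb R^Q$ minimize $\|(\lambda,-1)\|_Z$. If the minimum is at most $\theta$, reply $Y\lambda$. Otherwise, *abort* the attempt and add $v$ to the anchors.

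Define $\Delta(Q):=\det(I+\tau^{-2}\Gamma_Q^\top\Gamma_Q)\ge1$.

**Lemma 5.** *Consider an attempt in an accurate run. If it is not aborted, one of its queries satisfies $\|g(v)\|\le\epsilon_1$. If it is aborted at $v$, then*

$$
\Delta(Q\cup\{v\})\ge\big(\theta/(K\tau)\big)^2\Delta(Q).
$$

*Proof.* Accuracy gives $\|\Gamma_Q\lambda\|\le K\|\lambda\|_Y$ for all $\lambda$. Thus the linear map $(Y\lambda,\tau\lambda)\mapsto\Gamma_Q\lambda$ has norm at most $K$. Extending it by zero on the orthogonal complement of its domain gives

$$
\Gamma_Q=U_*Y+\tau U',\qquad \|U_*\|\le K,\qquad\|U'\|\le K,
$$

with $U_*\in\mathbb R^{m\times m}$.

Whenever a reply $a=Y\lambda$ is given, we have $\|\Gamma_Q\lambda-g(v)\|\le K\theta$ and $\tau\|\lambda\|\le K\theta$. This follows from accuracy if $v\notin Q$, and from $\tau\le\theta$ if $v\in Q$. Consequently,

$$
\|g(v)-U_*a\|\le K\theta+K^2\theta\le\gamma,\qquad
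\|a\|\le K\|\lambda\|_{\Gamma_Q}\le K(2R+2K\theta)\le S.
$$

Suppose that the attempt is not aborted and that all its queries have $\|g(v)\|>\epsilon_1$. Then every reply has $\|a\|\ge(\epsilon_1-\gamma)/K\ge\underline a$. By Lemma 1, each round decreases $\|U-U_*\|_F^2$ by at least $\gamma^2/S^2$. This is impossible, because its initial value is at most $mK^2$.

If the attempt is aborted at $v$, the Schur complement formula and accuracy give

$$
\tau^2\,\frac{\Delta(Q\cup\{v\})}{\Delta(Q)}=\min_\lambda\|(\lambda,-1)\|^2_{\Gamma_{Q\cup\{v\}}}\ge\frac{\theta^2}{K^2}. \qquad ∎
$$

We next construct $O(m^2)$ candidates such that, for valid replies, one has $\|g\|\le\epsilon_1$. If $m<4L^2/\eta$, take an $\epsilon_1$-net of $\mathbb B$. It has at most $(3/\epsilon_1)^m$ points, which is bounded by a constant in this case. Assume from now on that $m\ge4L^2/\eta$.

*Number of anchors.* If $|Q|\le2m$, then (8) and the arithmetic–geometric mean inequality give

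$$
\Delta(Q)=\det(I_m+\tau^{-2}\Gamma_Q\Gamma_Q^\top)\le(1+8R^2/\tau^2)^m\le(3R/\tau)^{2m}.
$$

Start from $Q=\{0\}$. By Lemma 5 and (11), a sequence of $j\le2m-1$ accurate aborted attempts must have $j\le(1+\eta/8)m$. Since $(1+\eta/8)m+2\le(1+\eta/4)m$, accurate attempts never produce more than $(1+\eta/4)m$ anchors.

*Construction of the candidates.* Let $b:=\lfloor\eta m/(4L^2)\rfloor$, so that $b\ge\eta m/(8L^2)$. The program $\Pi(Q_0)$ starts with anchors $Q_0$ and performs attempts until one is not aborted or $b$ have been aborted. In the latter case, it returns the enlarged anchor set, of size $|Q_0|+b$. This program has base $Q_0$, width $b$, and depth $O(m^2)$. Lemma 4 applies whenever $|Q_0|\le(1+\eta/4)m$.

Apply Lemma 4 to $\Pi(\{0\})$. Recursively apply it to $\Pi(Q)$ for every returned set $Q$ of size at most $(1+\eta/4)m$. The recursion has branching at most $L$ and depth at most $2m/b\le16L^2/\eta$. The number of applications is therefore bounded in terms of $\eta$ alone.

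The candidates are the queries of all rounds in all resulting runs. There are $O(m^2)$ candidates and $O(m^2)$ scans, whatever the replies.

For valid replies, follow an accurate run at each level of the recursion. Its anchor set is never discarded for being too large, and it cannot grow indefinitely. Hence some accurate attempt is not aborted, and Lemma 5 provides a candidate with $\|g\|\le\epsilon_1$.

*Selection.* Query each candidate $v$ for $n_0$ samples, and let $s(v)$ be the largest norm of a reply. Return a candidate $\hat v$ that minimizes $s$. By Lemma 2, at least one of the $n_0$ samples is unblocked. For valid replies the errors are at most $\epsilon_1$, so

$$
\|g(v)\|-\epsilon_1\le s(v)\le\chi\big(\|g(v)\|+\epsilon_1\big).
$$

Therefore $\|g(\hat v)\|\le2\chi\epsilon_1+\epsilon_1\le\epsilon$. The total number of queries is $O(m^2n_0)$. ∎

### 5.4. Analysis of the Closed-Loop System

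Fix $\epsilon:=1/(12\chi\Lambda^2)$. Consider any controller with the cycle structure of Section 4.1 whose queries and outputs lie in $R\mathbb B$, and whose initial hold in each cycle contains an unblocked sample.

To prove a bound at time $t$, we may freeze $w$ after $t$ by causality. Thus $\|\dot w\|\le\|\dot w\|_t$ almost everywhere. Let $s_i:=inh$ and $w_i:=w(s_i)$, and define

$$
D_i:=\|p_i-u^*_{w_i}\|,\qquad X_i:=\|x(s_i)-\bar x(p_i,w_i)\|,
$$

$$
\alpha:=e^{-\omega h},\qquad W:=nh\|\dot w\|_t,\qquad\zeta_i:=\alpha X_i+W .
$$

**Lemma 6.** *There are $c_1,c_2\ge1$, depending only on $(\Lambda,\chi,c_0)$, such that the following holds for every $\bar e\in(0,1]$ and $\alpha\le\bar e/(2c_1)$. Call cycle $i$ informative if $2c_1\zeta_i<\bar eD_i$.*

*(a) In every cycle, $\max\{D_{i+1},X_{i+1}\}\le c_2(D_i+\zeta_i)$, and $\mathcal E\le c_2(D_i+X_i+W)$ throughout the cycle. If $p_{i+1}=p_i$, then $D_{i+1}\le D_i+c_2W$.*

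*(b) In an informative cycle, $\rho_i>0$ and the replies equal $M_k(g(v_k)+e_k)$ for a normalized cost, with $\|e_k\|\le\bar e$. If $\|g(\hat v)\|\le\epsilon$, then $D_{i+1}\le D_i/4+c_2W$.*

*(c) In any other cycle, $D_{i+1}\le c_2\zeta_i/\bar e$.*

*Proof.* Between samples, $x_e:=x-\bar x(u,w)$ satisfies $\dot x_e=A_\sigma x_e+A^{-1}E\dot w$. Its jumps in $(s_i,s_{i+1}]$ have norm at most $2c_0R\rho_i$. For $s\in[s_i,s_{i+1}]$, variation of constants gives

$$
\|x_e(s)\|\le c_0e^{-\omega(s-s_i)}X_i+c_0^2W+2c_0^2R\rho_i\sum e^{-\omega(s-t_k)}, \tag{12}
$$

where the sum is over the input jumps $t_k\in(s_i,s]$. Since $\alpha\le1/2$, the sum is always at most $2$. It is at most $2\alpha$ just before a sampling instant.

We also have

$$
\|\varphi_k-\nabla_uf(u_k,w_i)\|\le\mu c_0\|x(t_{k+1})-\bar x(u_k,w_i)\|.
$$

Hence, for a suitable $c_1$, every sample in the cycle satisfies

$$
\|\varphi_k-\nabla_uf(u_k,w_i)\|\le\mu c_1(\zeta_i+\alpha\rho_i). \tag{13}
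$$

The term $\alpha\rho_i$ is absent during the initial hold. Since that hold contains an unblocked sample, (1) yields

$$
2(D_i-c_1\zeta_i)\le\rho_i\le2\chi(\Lambda D_i+c_1\zeta_i). \tag{14}
$$

All inputs in the cycle, as well as $p_{i+1}$, lie within $R\rho_i$ of $p_i$. By (4), the minimizer moves by at most $c_0^2W$. Together with (12) and (14), these facts prove (a). Part (c) follows from (a) and $D_i\le2c_1\zeta_i/\bar e$, after enlarging $c_2$.

In an informative cycle, (14) gives $0<D_i\le\rho_i\le3\chi\Lambda D_i$. By (1), the function

$$
F(v):=\frac{f(p_i+\rho_iv,w_i)}{\ell\rho_i^2}
$$

is a normalized cost. By (13), the reply errors are at most $c_1\zeta_i/D_i+c_1\alpha\le\bar e$. Finally, $\|g(\hat v)\|\le\epsilon$ implies

$$
\|p_{i+1}-u^*_{w_i}\|\le\Lambda\rho_i\epsilon\le D_i/4 .
$$

Adding the motion of the minimizer proves (b). ∎

**Proof of Theorem 1.** Use the procedure of Proposition 1. Let $n$ be $n_0$ plus its maximal number of queries, and set $\bar e=\tau/(3\sqrt m)$. Each initial hold contains an unblocked sample by Lemma 2. For sufficiently large $c$, the condition on $h$ gives

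$$
\alpha\le\bar e\,\min\Big\{\frac1{2c_1},\frac1{16c_2^2}\Big\}.
$$

Proposition 1 and Lemma 6 imply that, in every cycle,

$$
D_{i+1}\le\tfrac14D_i+c_2\zeta_i/\bar e,\qquad X_{i+1}\le c_2(D_i+\zeta_i).
$$

The function $V_i:=D_i+X_i/(4c_2)$ therefore satisfies

$$
V_{i+1}\le\tfrac12D_i+\frac{2c_2}{\bar e}(\alpha X_i+W)\le\tfrac12V_i+\frac{2c_2}{\bar e}W .
$$

Thus $V_i\le2^{-i}V_0+4c_2W/\bar e$. Since $V_0\le(1+c_0)\mathcal E(0)$, Lemma 6(a) with $i=\lfloor t/(nh)\rfloor$ gives (6). ∎

**Remark 4.** If $\kappa_2<1$, any $n_0':=\lfloor T_0/(1-\kappa_2)\rfloor+1$ consecutive samples contain an unblocked one. Using holds of length $n_0'$ and an $\epsilon_1$-net as the candidate set, the same proof gives (6) for every $\kappa_1$, with $n\le c^mn_0'$. Above the critical line, convergence thus remains possible in exponential time.

**Proof of Theorem 2.** Take $\underline a=\epsilon/2$ and $S=3\chi R$ in (9), and set $\bar e=\gamma$. Each cycle consists of a one-sample hold followed by a single round, so $n=J+1$ is independent of $m$. The controller carries an estimate $U_i$ between cycles, with $U_0=0$, and updates it as follows.

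- If a reply of the round has norm below $\underline a$, it takes that query as $\hat v$ and keeps $U_i$.
- If all replies have norms in $[\underline a,S]$, it keeps $p_i$ and lets $U_{i+1}$ be the Frobenius projection of $U_i^+$ onto the convex set $\{\|U\|\le1\}$.
- In all other cases, including $\rho_i=0$, it keeps both $p_i$ and $U_i$.

Put $V_i:=\max\{D_i,X_i/(8c_2)\}$ and $\delta:=\gamma/(4c_2)$. For sufficiently large $c$, the condition on $h$ gives $\alpha\le\min\{\gamma/(2c_1),\delta/(16c_2)\}$.

In an informative cycle, all replies have norm at most $\chi(2R+\gamma)\le S$. In the first case of the update, $\|g(\hat v)\|\le\underline a+\gamma\le\epsilon$, because no sample is blocked. Call an informative cycle that falls under the second case a *stall*.

Call cycle $i$ *active* if $W<\delta V_i/2$. In an active cycle, $\zeta_i\le\delta V_i$. Lemma 6 then gives

$$
V_{i+1}\le
\begin{cases}
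V_i+c_2W&\text{in a stall},\\
V_i/2&\text{otherwise}.
\end{cases} \tag{15}
$$

After an inactive cycle, Lemma 6(a) gives $V_{i+1}=O(W)$.

It remains to count stalls. Let $\Psi_i:=\|U_i-M_{in}^{-1}\|_F^2$, which lies in $[0,4m]$. Call cycle $i$ *quiet* if $in+1,\dots,(i+1)n$ are not switches. By Lemma 1 and nonexpansiveness of the projection, a quiet stall decreases $\Psi_i$ by at least $\gamma^2/S^2$. Any update has $|\langle U_i-M_{in}^{-1},\Xi\rangle|\le2S$. Hence any quiet cycle increases $\Psi_i$ by at most $4\gamma/S+\gamma^2/S^2\le1$.

Among $j$ consecutive active cycles, suppose that $j_1$ are not stalls and $j_2$ are not quiet. Then

$$
\frac{\gamma^2}{S^2}(j-j_1-j_2)\le4m+j_1+4mj_2,\qquad j_2\le\kappa_1nj+N_0 .
$$

With $c_3:=5S^2/\gamma^2$, this gives $j\le c_3\big(j_1+m(j_2+1)\big)$. If $m\kappa_1\le1/(2c_3n)$, it follows that

$$
j_1\ge\frac j{2c_3}-m(N_0+1).
$$

Set $\psi(j):=2^{-[j/(2c_3)-m(N_0+1)]_+}$. Iterating (15) back to the last inactive cycle, or to cycle $0$, yields

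$$
V_i\le\psi(i)V_0+O(W)\sum_{j\ge0}\psi(j)\le\psi(i)V_0+O\big(m(N_0+1)W\big).
$$

The implied constants depend only on $(\Lambda,\chi,c_0)$. Lemma 6(a) completes the proof. ∎

### 5.5. Analysis of Attacks Above the Critical Rate

We prove Theorem 3 by constructing one reply sequence that is consistent with many disturbances.

*The schedule.* Set

$$
\kappa':=\min\{\kappa_2,1-\tfrac\eta2\},\qquad j_0:=\lceil8/\eta\rceil,\qquad n_u:=\lfloor(1-\tfrac\eta8)m\rfloor,\qquad n_b:=\Big\lfloor\frac{\kappa'j_0n_u}{1-\kappa'}\Big\rfloor .
$$

The schedule has period $n_p:=j_0n_u+n_b$. Each period consists of $j_0$ *segments* of length $n_u$, followed by $n_b$ samples with $M_k=0$. On each segment, $M_k$ will be constant and unblocked.

Any $n_p$ consecutive indices contain $n_b\le\kappa_2n_p$ blocked indices and at most $j_0+1$ switches. The hypotheses give

$$
m\kappa_1\ge(1-\kappa')(1+\tfrac\eta2),\qquad n_p\ge\frac{j_0(n_u-1)}{1-\kappa'}\ge\frac{j_0(1-\eta/4)m}{1-\kappa'} .
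$$

Therefore $\kappa_1n_p\ge j_0(1+\eta/8)\ge j_0+1$. Moreover, $j_0+1\le10/\eta\le N_0$ and $n_b\le18\kappa_2m/\eta^2\le T_0$. Splitting any interval into full periods and a remainder verifies both counting conditions of Definition 1.

*The replies.* For constant $w$ and $x(0)=-w$, the variable $\xi:=x+w$ satisfies

$$
\dot\xi=-\xi+u,\qquad\xi(0)=0 .
$$

It is determined by the inputs alone, and $\varphi_k=\xi_k-w$, where $\xi_k:=\xi(t_{k+1})$.

Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis. Run the controller on the following replies, which do not depend on $w$. At blocked indices, reply $0$. In each segment, reply

$$
z_k=\sqrt2\,(\Omega\xi_k-\mathbf e_m),
$$

where the linear isometry $\Omega$ maps the successive Gram–Schmidt vectors of that segment's $\xi_k$ to $\mathbf e_1,\mathbf e_2,\dots$. This rule is causal. Since $n_u<m$, the range of $\Omega$ is orthogonal to $\mathbf e_m$.

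For an index $k$ in a segment, let $\mathcal V_k$ be the span of all the vectors $\xi_j$ of that segment. For a blocked index, let $\mathcal V_k$ be the span of $\xi_k$. Each $\mathcal V_k$ is independent of $w$ and has codimension at least $\eta m/8$.

Put $n_*:=\lfloor e^{\eta m/32}\rfloor$. By (2) and a union bound, there is a unit vector $w$ such that

$$
\min_{v\in\mathcal V_k}\|w-v\|^2\ge\eta/32\qquad\text{for all }0\le k<n_* . \tag{16}
$$

*The matrices.* Consider a segment that contains an index below $n_*$. Let $\mathcal V$ be its span, and let $a$ be the norm of the projection of $w$ onto $\mathcal V$. By (16), $1-a\ge\eta/64$. Define

$$
T(v+sw):=\Omega v+s\,\mathbf e_m\qquad(v\in\mathcal V,\ s\in\mathbb R).
$$

Extend $T$ to $\mathbb R^m$ by an isometry between the orthogonal complements of its domain and its range. Since

$$
(1-a)(\|v\|^2+s^2)\le\|v+sw\|^2\le(1+a)(\|v\|^2+s^2),
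$$

the singular values of $M:=\sqrt2\,T$ lie in $[1,\sqrt{128/\eta}\,]\subset[1,\chi]$. Use this matrix on the segment. On segments with no index below $n_*$, use the identity. The resulting attack is admissible and has finitely many modes.

On each segment just treated, $M(\xi_k-w)=\sqrt2(\Omega\xi_k-\mathbf e_m)$. By induction, the actual closed loop reproduces the prescribed replies and inputs for all $k<n_*$. Hence (16) gives

$$
\mathcal E(t_{k+1})\ge\|x(t_{k+1})\|=\|\xi_k-w\|\ge\sqrt\eta/6\qquad(0\le k<n_*).
$$

Finally, $\mathcal E(0)=\|x(0)\|+\|u_0-w\|=2$. ∎

## 6. Conclusions

We showed that online optimization of a stable linear plant remains possible when every gradient sample is multiplied by an adversarial matrix. For deterministic sampled-data controllers, the condition $\kappa_2+m\kappa_1<1$, with a fixed margin, permits tracking with a time constant polynomial in the input dimension and the burst allowances. With a fixed margin in the opposite direction, an attacker with sufficient gain range and burst allowances forces an exponential delay.

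Three questions remain open. The first is the exact threshold for a small fixed gain range. The second is the threshold when the number of modes is small, since our lower bound may use exponentially many. The third is whether private randomization moves the threshold, since the attacker in Theorem 3 predicts the controller's inputs within each segment.
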